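# Cold Start with a Prediction Oracle: Optimal Shadow Bidding Algorithms and the Minimax Regret

Claude

*Autonomous unpublished manuscript*

An advertising platform must learn the click-through rates (CTRs) of new ads while giving each ad enough clicks to keep it in the market. Ye et al. (2023) model this task as a contextual bandit with a concave objective. They assume a CTR predictor that is accurate when trained on unselected traffic, and prove a regret bound of $O(T^{2/3}K^{1/3}(\log T)^{1/3}d^{1/2})$ for $T$ impressions, $K$ ads, and effective dimension $d$. We determine the minimax regret of this model up to absolute constants. Let $\kappa$ be a lower bound on the harmonic mean of the click variance, and let $T_0=dK^4/\kappa^3$. When $d$ is at least a constant multiple of $\log K$ and $\kappa\le 1/18$, the minimax regret is of order
$$
(dK)^{1/3}T^{2/3}\quad\text{for } dK\le T\le T_0,\qquad K\sqrt{\frac{dT}{\kappa}\log\frac{eT}{T_0}}\quad\text{for } T\ge T_0 .
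$$
The first rate is attained by an auction rule that trains each ad's predictor once. The second uses no function class and no accuracy guarantee on selected traffic, but our algorithm for it takes exponential time. We also prove that a black-box policy needs exponentially many training runs, in $d/\kappa$, to improve on the first rate.

*Key words:* Cold Start Problem, Online Advertising, Contextual Bandit, Minimax Regret

## 1. Introduction

New ads that collect few clicks in their first days tend to leave a platform, which thins its auctions. The platform therefore has a reason to favor them. These are also the ads whose CTRs it predicts least well.

Ye et al. (2023) capture this tension with an objective that adds a capped cold start reward to revenue. Their Shadow Bidding with Learning (SBL) algorithms add a dual price to each bid and explore at random on a small share of the traffic. Their Theorem 1 bounds the regret by $O(T^{2/3}K^{1/3}(\log T)^{1/3}d^{1/2})$.

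That theorem makes only one requirement of the learning system. After an ad has been shown to $n$ users *drawn from the whole population*, its predicted CTR must have error of order $\sqrt{d/n}$. Nothing is promised when the training data come from auctions that the ad won. Known algorithms with $\sqrt T$ regret need either such a promise or an explicit class of models or policies. We ask what regret can be achieved without either.

Our contributions are the following.

**A Sharper Bound with One Training Run per Ad.** The algorithm SBL-CAL has regret at most $26(dK)^{1/3}T^{2/3}$. This improves the bound of Ye et al. by a factor of order $d^{1/6}(\log T)^{1/3}$. It also removes their assumption that every context carries negligible click mass.

**Regret of Order $\sqrt{T\log T}$ from the Same Oracle.** If the click variance has a positive harmonic mean, the algorithm SBL-IMP has regret $O(\sqrt{T\log T})$. It runs the training procedure on imputed clicks to build a prior over predictors, and uses live traffic to choose among them.

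**Matching Lower Bounds.** Together, the two algorithms are optimal in $T$, $K$, $d$ and $\kappa$, including the logarithm. In particular, the exponent $2/3$ cannot be improved without a condition on the variance. Among black-box policies that make subexponentially many training calls, SBL-CAL is optimal at every horizon.

Section 2 reviews related work, and Section 3 states the model. Section 4 presents the algorithms and their guarantees, Section 5 gives the lower bounds, and Section 6 concludes. The appendices contain the proofs.

## 2. Literature Review

This paper draws on three lines of work: bandits with global objectives, reductions from sequential to batch learning, and bandit lower bounds.

Agrawal and Devanur (2014) study bandits with concave rewards and update dual prices by online convex optimization; see also Balseiro et al. (2023). We use the same device. Table 1 lists later results. Those above the row of Ye et al. have better dependence on $T$ than SBL. However, each needs an explicit policy class or an estimator that remains accurate under context-dependent sampling, and the oracle studied here supplies neither. To our knowledge, the bound of Ye et al. was the best available for this oracle, and no matching lower bound was known.

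**Table 1. Regret guarantees and what they assume about learning.** The first five rows show only the dependence on $T$, for finite classes.

| Work | Objective | Learning assumption | Regret |
|---|---|---|---|
| Agrawal et al. (2016) | concave | policy class with an argmax oracle | $\tilde O(\sqrt T)$ |
| Do et al. (2023) | concave | online regression | $\tilde O(\sqrt T)$ |
| Han et al. (2023), Slivkins et al. (2024) | constrained | online regression | $\tilde O(\sqrt T)$ |
| Ben Yahmed (2026) | constrained, nondegenerate | confidence bounds valid on the policy's own data | $O(\log T)$, with $\tilde O(\sqrt T)$ violation |
| Simchi-Levi and Xu (2022), Qin and Zhang (2026) | linear | offline regression under context-dependent sampling | $\tilde O(\sqrt T)$ |
| Ye et al. (2023) | cold start | accuracy on unselected traffic | $O(T^{2/3}K^{1/3}(\log T)^{1/3}d^{1/2})$ |
| **This paper**, $T\le T_0$ | cold start | accuracy on unselected traffic | $\Theta((dK)^{1/3}T^{2/3})$ |
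| **This paper**, $T\ge T_0$ | cold start | the same, with $\kappa>0$ | $\Theta(K\sqrt{dT\log(eT/T_0)/\kappa})$ |

SBL-IMP combines several known ideas. Its bandit layer is Exp4 (Auer et al. 2002). Ben-David et al. (2009) and Hopkins et al. (2022) generate candidates by running a learner on hypothetical labels. The chain rule that relates estimation risk to the redundancy of a sequential code is classical (e.g., Yang and Barron 1999). Foster et al. (2024) study black-box conversions from offline to online estimation in a different oracle model.

Imputing outcomes one at a time is the predictive resampling of Fong et al. (2023). The closest use in bandits is by Zhang et al. (2025), who base Thompson sampling on it. Their per-round Bayesian bound contains the square root of the imputation model's total excess log loss. In our setting that loss need not be small. It enters our frequentist bound only as the cost of a prior, which is spread over the horizon.

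Our lower bounds use costly information, the familiar source of $T^{2/3}$ rates in partial monitoring (Cesa-Bianchi et al. 2006), and standard changes of measure (Garivier et al. 2019). Agarwal et al. (2012) and Chase et al. (2025) prove related bounds in terms of the size of a given class. The additional task here is to make a hard class satisfy the oracle guarantee at every sample size and confidence level.

## 3. Background and Model

### 3.1. The Cold Start Model

We use the model of Ye et al. (2023). There are $K\ge2$ ads and $T$ rounds. Round $t$ has a context $x_t$ in a countable set $X$ and potential clicks $y_{t1},\dots,y_{tK}\in\{0,1\}$. These tuples are i.i.d. with an unknown law. The CTR of ad $j$ is $c_j(x)=\mathbb E[y_{tj}\mid x_t=x]$.

The platform sees $x_t$, displays an ad $a_t$, and observes only $y_t:=y_{ta_t}$. Write $v_{tj}=y_t\mathbf 1\{a_t=j\}$ and $V_j=\sum_t v_{tj}$. Given bids $b_j\in[0,1]$, cold start rewards $\beta_j\in(0,1]$ and a target $\alpha\in(0,1)$, the objective is
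$$
\Gamma(V)=\sum_{j=1}^K b_jV_j+\sum_{j=1}^K\beta_j\min\{V_j,\alpha T\}.
$$

Each ad has a training procedure $\mathcal O_j$ that maps a finite sequence of context–label pairs to a function $X\to[0,1]$. One evaluation of this map is a *call*. We take the procedures to be deterministic. For randomized procedures, draw each seed once at the start, and the upper bound proofs are unchanged.

### 3.2. Definition of Regret

The benchmark is the fluid relaxation
$$
\mathsf{OPT}=\max_{p}\sum_{j=1}^K\Big(b_j\,\mathbb E[c_j(x)p_j(x)]+\beta_j\min\{\mathbb E[c_j(x)p_j(x)],\alpha\}\Big),
$$
where $p_j(x)\ge0$ and $\sum_jp_j(x)\le1$ for every $x$. By monotonicity, we can fix a maximizer $p^*$ with $\sum_jp_j^*(x)=1$. The regret of a policy is
$$
\mathsf{Reg}=T\cdot\mathsf{OPT}-\mathbb E[\Gamma(V)].
$$

## 4. Cold Start Algorithms

### 4.1. Shadow Bidding with Calibration and with Imputation

Both algorithms maintain shadow bids, starting from $\lambda^1=\beta$. After every round, including exploration rounds, they set
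$$
\lambda_j^{t+1}=\Pi_{[0,\beta_j]}\big(\lambda_j^t-\eta(v_{tj}-\alpha)\big),\qquad \eta=\tfrac12\sqrt{K/T},\tag{1}
$$
where $\Pi$ denotes projection. The total bid is $w_j^t=b_j+\lambda_j^t\in[0,2]$. Ties go to the smallest index. The parameters $d$ and $\kappa$ are those of Section 4.2, and we write $r_n=2\sqrt{d/n}$.

> **Shadow Bidding with Learning and Calibration (SBL-CAL)**
>
> **Parameters:** $\epsilon=(dK/T)^{1/3}$ and $n=\lceil d/\epsilon^2\rceil$.
>
> **Initialization:** Display the ads in rotation, $n$ times each. Let $f_j$ be the output of $\mathcal O_j$ on the data of ad $j$. Set $D_j=\mu_j=0$.
>
> **For** each remaining round $t$ **do**
>
> **Step 1:** Display $a_t=\arg\max_j\{w_j^tf_j(x_t)-\mu_j\}$.
>
> **Step 2:** For $j=a_t$, set $D_j\leftarrow D_j+w_j^t(f_j(x_t)-y_t)-\mu_j$. Then set $\mu_j\leftarrow\max\{\mu_j,\epsilon^2D_j\}$.

An auction tends to select the ads whose CTRs are most overestimated. The offset $\mu_j$ counters this by penalizing an ad that delivers less than its score predicts, much as a virtual queue would (Neely 2010). The regret then depends on an average of the $K$ prediction errors instead of their maximum. This is why no logarithm appears.

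The second algorithm also shows each ad $n_0$ times in rotation. For ad $j$, list its own $n_0$ exploration rounds first, followed by all other rounds in chronological order. Let $x_{j,1},x_{j,2},\dots$ be the contexts in this order.

For a binary string $z=(z_{n_0+1},\dots,z_n)$, let $f_{j,z}$ be the output of $\mathcal O_j$ on the $n_0$ real observations followed by the pairs $(x_{j,i},z_i)$, $n_0<i\le n$. The *imputation law* $Q_j$ generates a string one bit at a time. Given the prefix $z$ ending at index $n$, the next bit is 1 with probability
$$
\frac{f_{j,z}(x_{j,n+1})+r_n}{1+2r_n}.\tag{2}
$$

> **Shadow Bidding with Learning and Imputation (SBL-IMP)**
>
> **Parameters:** $n_0=\lceil\sqrt{dT/\kappa}\rceil$, $n_m=2^mn_0$, $\tau_m=\lceil K^2/\kappa\rceil n_m$, and $\gamma_m=\sqrt{24d(m+1)/(\kappa\tau_m)}$.
>
> **Initialization:** Display the ads in rotation, $n_0$ times each.
>
> **For** epochs $m=0,1,\dots$ of $\tau_m$ rounds each, stopping at round $T$, **do**
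>
> **Step 1:** Form all experts $u=(z_j,s_j)_{j\le K}$ with $z_j\in\{0,1\}^{n_m-n_0}$ and $s_j\in\{0,1,\dots,\lceil1/r_{n_m}\rceil\}$. Give them the prior $Q(u)\propto\prod_jQ_j(z_j)2^{-s_j}$.
>
> **Step 2:** In each round $t$ of the epoch, expert $u$ recommends
> $$u_t=\arg\max_j\,w_j^t\big(f_{j,z_j}(x_t)-s_jr_{n_m}\big).$$
> Let $Q_t$ be the current normalized weights, and let $Q_t[a]$ be the total weight of the experts that recommend $a$. Display $a$ with probability $Q_t[a]$.
>
> **Step 3:** After each round, multiply the weight of $u$ by $\exp(-\gamma_m\hat l_t(u))$, where
> $$\hat l_t(u)=(2-w_{a_t}^ty_t)\,\mathbf 1\{u_t=a_t\}/Q_t[a_t].$$

Step 1 uses only contexts that have already been observed, because $\tau_{m-1}\ge n_m$. Clicks from the auction are never passed to the training procedures. The number of experts is finite but exponentially large, so SBL-IMP shows what is statistically possible and is not meant for deployment.

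### 4.2. Analysis of the Regret Bound

Our first assumption is Assumption 2 of Ye et al. (2023), with its implied constant absorbed into a known number $d\ge1$.

**Assumption 1 (Prediction Oracle).** *For every $j$, every $n\ge1$ and every $\delta\in(0,1/2]$, if $S$ consists of $n$ i.i.d. copies of $(x_t,y_{tj})$, then with probability at least $1-\delta$,*
$$
\|\mathcal O_j(S)-c_j\|_\infty\le\sqrt{d\log(1/\delta)/n}.
$$

The assumption concerns only the true context distribution and the true CTRs. The next one is used only by SBL-IMP.

**Assumption 2 (Click Variance).** *For a known $\kappa\in[0,1/4]$,*
$$
\frac1K\sum_{j=1}^K\mathbb E\left[\frac1{c_j(x)(1-c_j(x))}\right]\le\frac1\kappa .
$$

For $\kappa=0$ this imposes nothing. For $\kappa>0$ it still allows CTRs arbitrarily close to zero on rare contexts.

Regret never exceeds $2T$, so we restrict attention to $T\ge dK$. Let $T_0=dK^4/\kappa^3$, with $T_0=\infty$ if $\kappa=0$, and define
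$$
\Psi=\begin{cases}(dK)^{1/3}T^{2/3},& dK\le T\le T_0,\\[4pt] K\sqrt{(dT/\kappa)\log(eT/T_0)},&T\ge T_0.\end{cases}
$$
The two expressions agree at $T=T_0$.

**Theorem 1 (Regret Bounds).** *Suppose Assumption 1 holds.*

*(a) For every $T\ge dK$, SBL-CAL satisfies $\mathsf{Reg}\le26\,(dK)^{1/3}T^{2/3}$. It makes at most $K$ calls.*

*(b) If Assumption 2 holds with $\kappa>0$ and $T\ge T_0$, then SBL-IMP satisfies*
$$
\mathsf{Reg}\le400\,K\sqrt{(dT/\kappa)\log(eT/T_0)}.
$$

The proof is in Appendix B. Lemma 1 replaces the concave objective with one that is linear in the total bids, at a cost of $2\sqrt{KT}$. Lemma 2 bounds the calibration offsets, which gives part (a).

Part (b) rests on Lemma 3. Consider a random expert whose labels are drawn from the true CTRs. Its training data are unselected, so Assumption 1 makes it accurate. The same assumption shows that the $n$th imputed label has divergence $O(d/(\kappa n))$ from a true label, on average over the ads. Each doubling of the sample size therefore costs only $O(d/\kappa)$ nats of prior per ad. Lemma 4 converts this cost into regret.

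## 5. Optimality of the Algorithms

In this section $C=10^9$. We have not tried to optimize this constant.

### 5.1. The Minimax Regret

**Theorem 2 (Matching Lower Bound).** *Let $d\ge C\log K$, $0\le\kappa\le1/18$ and $T\ge dK$. There exist a context distribution, training procedures, and parameters $(b,\beta,\alpha)$ with the following property. For every policy, even one that knows all of these, there are CTRs satisfying Assumptions 1 and 2 under which $\mathsf{Reg}\ge\Psi/C$.*

By Theorems 1 and 2, the minimax regret is $\Theta(\Psi)$ throughout this range.

In the construction, each ad has a hidden user segment on which it is slightly better than an incumbent. The segment is also encoded in the ad's CTR on other users, for whom the ad is much worse than the incumbent. The oracle reads this code from unselected data. A policy must either pay to read the code or search for the segment directly, and these two costs produce the two branches of $\Psi$. Writing the code at several amplitudes produces the logarithm.

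### 5.2. The Number of Training Runs

A policy is *black-box* if it learns about the training procedures only by calling them. It may submit any data, real or synthetic, and it receives the entire fitted function. Its other computation is unrestricted.

**Theorem 3 (Few Calls Force the Rate $T^{2/3}$).** *Let $d\ge C\log K$, $0<\kappa\le1/18$ and $T\ge dK$. Suppose a black-box policy makes at most $\exp(d/(C\kappa))$ calls per ad. Then $\mathsf{Reg}\ge(dK)^{1/3}T^{2/3}/C$ on some instance satisfying Assumptions 1 and 2.*

In particular, no black-box policy attains the minimax rate for all parameters with a number of calls polynomial in $T$, $K$, $d$ and $1/\kappa$. To see this, fix $K$ and $\kappa$, take $T=\lceil T_0^2\rceil$, and let $d$ grow. Both theorems are proved in Appendix C.

## 6. Discussion and Conclusion

Under the prediction oracle of Ye et al. (2023), uniform exploration followed by calibrated shadow bidding is optimal up to the horizon $dK^4/\kappa^3$. Beyond that horizon the optimal regret grows as $\sqrt{T\log T}$, but a black-box policy needs exponentially many calls to benefit.

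The lower bounds describe the worst case allowed by the assumptions, and particular predictors, such as linear ones, may permit smaller regret. Three questions remain open: the exact rate when $d$ is small relative to $\log K$, adaptation to unknown $d$ and $\kappa$, and the exact number of calls needed to attain $\Psi$. SBL-IMP makes far more calls than Theorem 3 shows to be necessary.

# Appendices

## Appendix A: Table of Notations

| Notation | Description |
|---|---|
| $c_j$, $p^*$ | True CTR of ad $j$; optimal fluid allocation |
| $w_j^t=b_j+\lambda_j^t$ | Total bid in round $t$ |
| $r_n=2\sqrt{d/n}$ | Error scale of a fit on $n$ samples |
| $\mathrm{err}_j$ | Sup-norm error of a predictor of $c_j$ |
| $\mathrm{KL}(P\Vert Q)$, $\mathrm{kl}(a,b)$ | Relative entropy; its value for Bernoulli laws with means $a$ and $b$ |
| $\log$ | Natural logarithm |

## Appendix B: Supporting Arguments for the Upper Bounds

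### B.1. Preliminaries

We use the standard inequality
$$
\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}.\tag{3}
$$

Let $\mathrm{err}$ be the error of a fit on $n$ i.i.d. samples. Assumption 1 gives $\mathbb P(\mathrm{err}>sr_n)\le2e^{-4s^2}$ for all $s\ge0$. Since $\int_0^\infty6s^2e^{-4s^2}ds=3\sqrt\pi/16<1$, we have
$$
\mathbb E[\mathrm{err}^3]\le r_n^3,\qquad\mathbb E[\mathrm{err}]\le r_n.\tag{4}
$$

Define the loss in bid-weighted CTR from displaying ad $a$ in round $t$:
$$
\Delta_t(a)=\sum_jp_j^*(x_t)w_j^tc_j(x_t)-w_a^tc_a(x_t)\le2 .
$$

**Lemma 1 (Linearization).** *Every policy that updates its shadow bids by (1) satisfies*
$$
\mathsf{Reg}\le\mathbb E\sum_{t=1}^T\Delta_t(a_t)+2\sqrt{KT}.
$$

*Proof of Lemma 1.* For $\lambda\in\prod_j[0,\beta_j]$, let
$$
g_t(\lambda)=\sum_j\big[(b_j+\lambda_j)v_{tj}+\alpha(\beta_j-\lambda_j)\big].
$$
Minimizing coordinate by coordinate shows that $\Gamma(V)=\min_\lambda\sum_tg_t(\lambda)$.

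The gradient of $g_t$ has entries $v_{tj}-\alpha\in[-1,1]$, so $g_t(\lambda^t)-g_t(\lambda^{t+1})\le\|\lambda^t-\lambda^{t+1}\|_1$. The optimality condition for the projection gives
$$
g_t(\lambda^{t+1})-g_t(\lambda)\le\frac{\langle\lambda^t-\lambda^{t+1},\lambda^{t+1}-\lambda\rangle}{\eta}\le\frac{\|\lambda^t-\lambda\|_2^2-\|\lambda^{t+1}-\lambda\|_2^2}{2\eta}.
$$
In each round at most one coordinate decreases, and it does so by at most $\eta$. Every coordinate starts at its upper limit, so its total increase is at most its total decrease. Hence $\sum_t\|\lambda^t-\lambda^{t+1}\|_1\le2\eta T$, and
$$
\sum_tg_t(\lambda^t)-\Gamma(V)\le\frac K{2\eta}+2\eta T=2\sqrt{KT}.
$$

For every feasible $\lambda$, we also have
$$
\mathsf{OPT}\le\sum_j\big[(b_j+\lambda_j)\mathbb E[c_j(x)p_j^*(x)]+\alpha(\beta_j-\lambda_j)\big].
$$
Since $\lambda^t$ is independent of $x_t$, this yields $\mathsf{OPT}-\mathbb E[g_t(\lambda^t)]\le\mathbb E[\Delta_t(a_t)]$. Summing over $t$ completes the proof. □

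### B.2. Proof of Theorem 1(a)

Here $\epsilon\le1$ and $dK/\epsilon^2=\epsilon T$. Let $\mathrm{err}_j=\|f_j-c_j\|_\infty$. By (4), $\mathbb E[\mathrm{err}_j]\le2\epsilon$. Let $\mu_j^t$ be the offset at the start of round $t$, and let $\bar\mu_j$ be its final value.

**Lemma 2 (Size of the Offsets).** $\mathbb E[\bar\mu_j]\le8\epsilon$ *for every $j$.*

*Proof of Lemma 2.* Condition on the exploration phase. Let $t_0$ be the first round after whose update $\mu_j\ge2\,\mathrm{err}_j+\epsilon$. If there is no such round, then $\bar\mu_j<2\,\mathrm{err}_j+\epsilon$.

The inequality $\epsilon^2D_j\le\mu_j$ holds between rounds, and $D_j$ rises by at most 2 in a round. So just after round $t_0$,
$$
\mu_j=\epsilon^2D_j\le2\,\mathrm{err}_j+\epsilon+2\epsilon^2 .
$$

Consider a later round with $a_t=j$. Given the past and $x_t$, the increment of $D_j$ lies in an interval of length at most 2. Its mean is at most $2\,\mathrm{err}_j-\mu_j^t\le-\epsilon$. By Hoeffding's lemma, $\exp(2\epsilon D_j)$ is a supermartingale after $t_0$.

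By the maximal inequality, $D_j$ ever exceeds its value at $t_0$ by more than $s$ with probability at most $e^{-2\epsilon s}$. The largest excess therefore has mean at most $1/(2\epsilon)$. It follows that
$$
\mathbb E[\bar\mu_j]\le4\epsilon+\epsilon+2\epsilon^2+\epsilon/2\le8\epsilon.\qquad\square
$$

*Proof of Theorem 1(a).* Exploration contributes at most $2Kn\le4\epsilon T$ to the sum in Lemma 1. In a later round, Step 1 gives, for every $j$,
$$
w_j^tc_j(x_t)\le w_{a_t}^tf_{a_t}(x_t)-\mu_{a_t}^t+2\,\mathrm{err}_j+\mu_j^t .
$$
Therefore
$$
\Delta_t(a_t)\le\sum_jp_j^*(x_t)(2\,\mathrm{err}_j+\mu_j^t)+\Big[w_{a_t}^t\big(f_{a_t}(x_t)-c_{a_t}(x_t)\big)-\mu_{a_t}^t\Big].
$$
The context $x_t$ is independent of $(\mathrm{err}_j,\mu_j^t)$, and $\mu_j^t\le\bar\mu_j$. So the first term has mean at most $12\epsilon$.

The bracket is the conditional mean of the increment of $\sum_jD_j$. The final value of $D_j$ is at most $\bar\mu_j/\epsilon^2$. Hence the brackets sum in expectation to at most $8K/\epsilon\le8\epsilon T$.

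Finally, $2\sqrt{KT}\le2\epsilon T$. Lemma 1 gives $\mathsf{Reg}\le(4+12+8+2)\epsilon T=26\epsilon T$. □

### B.3. Proof of Theorem 1(b)

Since $T\ge T_0$, we have $n_0\ge dK^2/\kappa^2\ge64d$. Thus $r_n\le1/4$ for all $n\ge n_0$.

Fix an epoch $m$. Given the history before it, define a distribution $P$ on experts, used only in the analysis. Draw all labels independently, with $z_{j,i}\sim\mathrm{Bernoulli}(c_j(x_{j,i}))$ for $n_0<i\le n_m$. Then set
$$
\mathrm{err}_j=\|f_{j,z_j}-c_j\|_\infty,\qquad s_j=\lceil\mathrm{err}_j/r_{n_m}\rceil .
$$

The order of the rounds in ad $j$'s list is deterministic, and contexts do not depend on actions. So under the joint law of the history and $u\sim P$, the $n_m$ training pairs of ad $j$ are i.i.d. copies of $(x_t,y_{tj})$. In particular, (4) applies to every prefix of them.

**Lemma 3 (Cost of Imputation).** $\mathbb E[\mathrm{KL}(P\Vert Q)]\le48Kd(m+1)/\kappa$.

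*Proof of Lemma 3.* Fix $j$ and $n_0\le n<n_m$. Let $\mathrm{err}$ be the error of the fit on the first $n$ pairs. Write $f$ and $c$ for the values of this fit and of $c_j$ at $x_{j,n+1}$, and write $q$ for the probability in (2).

We have $|q-f|\le r_n$, so $|c-q|\le\mathrm{err}+r_n$. Also,
$$
c\le f+\mathrm{err}\le(f+r_n)(1+\mathrm{err}/r_n)\le\tfrac32\,q\,(1+\mathrm{err}/r_n).
$$
In the same way, $1-c\le\frac32(1-q)(1+\mathrm{err}/r_n)$. Using (3) and $\frac1{q(1-q)}=\frac1q+\frac1{1-q}$, we obtain
$$
\mathrm{kl}(c,q)\le\frac32\cdot\frac{r_n^2\,(1+\mathrm{err}/r_n)^3}{c(1-c)}.
$$

The error is independent of $x_{j,n+1}$. By (4) and Minkowski's inequality, $\mathbb E[(1+\mathrm{err}/r_n)^3]\le8$. Writing $I_j=\mathbb E[1/(c_j(x)(1-c_j(x)))]$, we conclude that $\mathbb E[\mathrm{kl}(c,q)]\le48dI_j/n$.

Now $\sum_{n=n_0}^{n_m-1}1/n\le m$. By the chain rule, the labels of ad $j$ contribute at most $48dI_jm$ to the expected divergence.

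Under $P$, the shift $s_j$ is determined by the labels. Its prior probability is at least $2^{-s_j-1}$, so it contributes at most $\mathbb E[s_j+1]\log2\le3$. Summing over $j$ and using Assumption 2 gives $48Kdm/\kappa+3K$, which is at most the stated bound. □

**Lemma 4 (Regret in One Epoch).** *Summing over the rounds of epoch $m$,*
$$
\mathbb E\sum_t\Delta_t(a_t)\le37K\sqrt{d(m+1)\tau_m/\kappa}.
$$

*Proof of Lemma 4.* We begin with the usual Exp4 argument. Write $\gamma=\gamma_m$ and $Z=\sum_uQ(u)\exp(-\gamma\sum_t\hat l_t(u))$. Jensen's inequality gives the lower bound below, and $e^{-s}\le1-s+s^2/2$ for $s\ge0$ gives the upper bound:
$$
-\gamma\sum_t\langle P,\hat l_t\rangle-\mathrm{KL}(P\Vert Q)\le\log Z\le\sum_t\Big(-\gamma\langle Q_t,\hat l_t\rangle+\frac{\gamma^2}2\langle Q_t,\hat l_t^{\,2}\rangle\Big).
$$
We have $\langle Q_t,\hat l_t\rangle=2-w_{a_t}^ty_t$. All weights are positive, so given the past and $x_t$, the mean of $\hat l_t(u)$ is $2-w_{u_t}^tc_{u_t}(x_t)$. The conditional mean of $\langle Q_t,\hat l_t^{\,2}\rangle$ is at most $4K$. Since $P$ is fixed before the epoch,
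$$
\mathbb E\sum_t\Delta_t(a_t)\le\mathbb E\sum_t\sum_uP(u)\Delta_t(u_t)+\frac{\mathbb E[\mathrm{KL}(P\Vert Q)]}\gamma+2\gamma K\tau_m .\tag{5}
$$
By Lemma 3, the last two terms total at most $4\sqrt{24}\,K\sqrt{d(m+1)\tau_m/\kappa}$.

It remains to bound the first term. For $u$ in the support of $P$, the shifted predictor $\tilde f_j=f_{j,z_j}-s_jr_{n_m}$ satisfies
$$
c_j-2\,\mathrm{err}_j-r_{n_m}\le\tilde f_j\le c_j .
$$
Hence, for every $j$,
$$
w_{u_t}^tc_{u_t}(x_t)\ge w_{u_t}^t\tilde f_{u_t}(x_t)\ge w_j^t\tilde f_j(x_t)\ge w_j^tc_j(x_t)-4\,\mathrm{err}_j-2r_{n_m}.
$$
Average over $j$ with weights $p_j^*(x_t)$, and use the independence of $x_t$ and $\mathrm{err}_j$. By (4), the first term on the right of (5) is at most
$$
6r_{n_m}\tau_m=12\sqrt{d\lceil K^2/\kappa\rceil\tau_m}\le12\sqrt2\,K\sqrt{d\tau_m/\kappa}.
$$
The lemma follows because $4\sqrt{24}+12\sqrt2<37$. □

*Proof of Theorem 1(b).* The parameters satisfy $\sqrt{TT_0}\le\tau_0\le4\sqrt{TT_0}\le4T$. Let $M$ be the index of the last epoch. If $M\ge1$, then $\tau_{M-1}<T$, so $2^{M-1}\le\sqrt{T/T_0}$. In all cases,
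$$
\tau_M\le4T,\qquad M+1\le2\log(eT/T_0),\qquad\sum_{m\le M}\sqrt{\tau_m}\le7\sqrt T .
$$
By Lemma 4, the epochs contribute at most $37\cdot7\sqrt2\,\Psi\le367\Psi$. Exploration contributes at most $2Kn_0\le4\Psi$, and $2\sqrt{KT}\le2\Psi$. Lemma 1 completes the proof. □

## Appendix C: Supporting Arguments for the Lower Bounds

### C.1. The Hard Instances

Take integers $L\ge1$ and $h$, and positive reals $\epsilon$ and $\nu$, such that
$$
2^L\epsilon\le\nu/2,\qquad3\kappa\le\nu\le1/6,\qquad2\le h\le d/(256\nu).\tag{6}
$$
Put $\epsilon_\ell=2^{\ell-1}\epsilon$. Let $\mathcal M=[2^h]^L$ be a set of *messages*, and let $\Phi$ be a finite set of *segments*. Each ad $j<K$ has a table $\sigma_j:\mathcal M\to\Phi$, a hidden message $\theta_j$, and the segment $\phi_j=\sigma_j(\theta_j)$.

A context is of one of two types, each with probability $1/2$:

- A *probe* context is a uniformly random array $\omega\in\{\pm1\}^{[L]\times[2^h]}$.
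- A *market* context is an array $\xi\in\{0,1\}^{[K-1]\times\Phi}$ of independent $\mathrm{Bernoulli}(1/(16K))$ entries.

Ad $K$ has CTR $1/2$ everywhere, and $\mathcal O_K$ always returns this constant. Ad $j<K$ has CTR $c_{j,\theta_j}$, where
$$
c_{j,\theta}(\omega)=\nu+\sum_{\ell=1}^L\epsilon_\ell\,\omega_{\ell,\theta(\ell)},\qquad c_{j,\theta}(\xi)=\frac12+\epsilon\big(2\xi_{j,\sigma_j(\theta)}-1\big).
$$
The procedure $\mathcal O_j$ decodes each level by $\hat\theta(\ell)=\arg\max_i\sum y\,\omega_{\ell,i}$, where the sum runs over the probe samples $(\omega,y)$ in its input. It returns $c_{j,\hat\theta}$. Finally, set $b_j=\beta_j=1$ and $\alpha=3/4$.

Appending an independent uniform tag to each context changes none of the arguments below. So the lower bounds also hold when every context has arbitrarily small probability, as in the analysis of Ye et al.

**Lemma 5 (Validity).** *For all tables and messages, these instances satisfy Assumptions 1 and 2.*

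*Proof of Lemma 5.* By (6), the probe CTRs of ads $j<K$ lie in $[\nu/2,1/4]$. All other CTRs are within $1/24$ of $1/2$. So $c_j(1-c_j)\ge\nu/3\ge\kappa$ everywhere, which gives Assumption 2.

Let $\theta$ be the true message. Fix a level $\ell$ and an index $i\ne\theta(\ell)$. Define $Y=y(\omega_{\ell,\theta(\ell)}-\omega_{\ell,i})/2$ on a probe sample and $Y=0$ on a market sample. Then $Y\in\{-1,0,1\}$, and $Y=\pm1$ with probability $p_\pm=(\nu\pm\epsilon_\ell)/8$. For $n$ samples, Chernoff's bound gives
$$
\mathbb P\Big(\sum Y\le0\Big)\le\big(1-(\sqrt{p_+}-\sqrt{p_-})^2\big)^n\le\exp\big(-n\epsilon_\ell^2/(8\nu)\big).
$$
Thus level $\ell$ is decoded wrongly with probability at most $2^h\exp(-n\epsilon_\ell^2/(8\nu))$.

If $\ell$ is the highest wrong level, the sup-norm error is at most $4\epsilon_\ell$. So the guarantee in Assumption 1 can fail only if some level with $16\epsilon_\ell^2>d\log(1/\delta)/n$ is wrong. Successive values of $\epsilon_\ell^2$ grow by a factor of 4. For $\delta\le1/2$, the failure probability is therefore at most
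$$
2^h\sum_{k\ge0}\delta^{4^kd/(128\nu)}\le2^{h+1}\delta^{2h}\le2^{2-h}\delta\le\delta.\qquad\square
$$

### C.2. Preliminaries

Let $N=\lfloor T/(140K)\rfloor$. Because $T/K\ge d\ge C\log2$, we have $N\ge T/(280K)\ge100$. Fix an integer $W$ with $\max\{2,N/K\}\le W\le N$.

Call a display of ad $j$ on a market context a *$\phi$-hit* if $\xi_{j,\phi}=1$, and a *$\phi$-miss* otherwise. Let $F_j(\phi)$ be the event that ad $j$ scores a $W$th $\phi$-hit, and that by then it has had at most $N$ $\phi$-misses and at most $4\epsilon N$ probe displays.

**Lemma 6 (From Hits to Regret).** *Suppose that, under some prior on tables and messages, $\mathbb P(F_j(\phi_j))\le1/4$ for every $j<K$. Then the regret averaged over the prior is at least $\epsilon T/1120$.*

*Proof of Lemma 6.* All CTRs are below $\alpha$, so $\mathsf{OPT}=2\,\mathbb E[\max_jc_j(x)]$. Also $\Gamma(V)\le2\sum_jV_j$. Hence the regret is at least the expected sum of the gaps $\max_jc_j(x_t)-c_{a_t}(x_t)$. A round with no ad counts as a display with CTR zero.

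Call a market round *exclusive to $j$* if $j$ is the only ad with $\xi_{j,\phi_j}=1$. Charge ad $j<K$ as follows:

- $1/4$ for each of its probe displays;
- $\epsilon$ for each of its $\phi_j$-misses;
- $\epsilon$ for each round exclusive to $j$ in which $j$ is not shown.

In every round, the charges to all ads sum to at most the gap. In particular, a miss in another ad's exclusive round has gap $2\epsilon$.

The number of rounds exclusive to $j$ is binomial, with mean at least $\frac T{32K}\cdot\frac{15}{16}\ge4N$. By Chebyshev's inequality, it is at least $2N$ with probability at least $1-1/N\ge3/4$.

With probability at least $1/2$, this happens and $F_j(\phi_j)$ fails. Then ad $j$ has fewer than $W\le N$ hits, or more than $N$ misses, or more than $4\epsilon N$ probe displays. In each case its charge is at least $\epsilon N$. The regret is thus at least $(K-1)\epsilon N/2\ge\epsilon T/1120$. □

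**Lemma 7 (Few Segments Are Hit by Chance).** *Suppose $\phi$ is uniform on $\Phi$ and independent of all contexts and actions. Then*
$$
\mathbb P(F_j(\phi))\le400K^2/|\Phi|+e^{-W/2}.
$$

*Proof of Lemma 7.* Condition on the types of all $T$ rounds. For a set $S$ of at most $2N$ market rounds, let $R_S$ count the segments $\phi'$ for which $\xi_{j,\phi'}=1$ in at least $W$ rounds of $S$.

For fixed $S$, the counts of different segments are independent binomials with mean at most $N/(8K)\le W/8$. Each reaches $W$ with probability at most $(e/8)^W\le e^{-W}$. Hence $\mathbb E[e^{WR_S/2}]\le\exp(|\Phi|e^{-W/2})$. There are at most $2^T$ sets $S$, so Jensen's inequality gives
$$
\mathbb E\big[\max_SR_S\big]\le\frac2W\big(T\log2+|\Phi|e^{-W/2}\big).
$$

Now let $S$ consist of the first $2N$ market displays of ad $j$, or all of them if there are fewer. If $F_j(\phi)$ occurs, then $\phi$ is counted by $R_S$. By independence, $\mathbb P(F_j(\phi))\le\mathbb E[\max_SR_S]/|\Phi|$. The claim follows from $W\ge2$ and $T/W\le280K^2$. □

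We also use the following consequence of data processing. For laws $\mathbb P,\mathbb P_0$ and any event $F$,
$$
\mathbb P(F)\log\frac1{\mathbb P_0(F)}\le\mathrm{KL}(\mathbb P\Vert\mathbb P_0)+\log2.\tag{7}
$$
We apply (7) to the joint law of the hidden parameters, the policy's random seed, and the history up to a bounded stopping time. By the chain rule, the divergence is the expected sum of the Bernoulli divergences of the observed clicks. By (3), the relevant terms satisfy
$$
\mathrm{kl}(\tfrac12+\epsilon,\tfrac12-\epsilon)\le17\epsilon^2,\qquad\mathrm{kl}(c_{j,\theta}(\omega),\nu)\le2\cdot4^L\epsilon^2/\nu.\tag{8}
$$

### C.3. Proof of Theorem 2

**Step 1: Parameters.** Let $\zeta=1/300$. We choose $L$, $\epsilon$ and $\nu$ so that the first two conditions in (6) hold, $\epsilon\le\zeta^2$, and
$$
\frac{T\epsilon^2}{K^2}\le\frac{3\zeta^4dL}\nu,\qquad\frac{4^LT\epsilon^3}K\le4\zeta^6dL,\qquad\frac{\zeta^3dL}\nu\le\frac{\zeta T}K,\qquad\epsilon T\ge\frac{\zeta^2\Psi}{\sqrt5}.\tag{9}
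$$

If $T\le T_0$, take
$$
L=1,\qquad\epsilon=\zeta^2(dK/T)^{1/3},\qquad\nu=\max\{3\kappa,4\epsilon\}.
$$
Then $\nu T\epsilon^2/(dK^2)=\max\{3\zeta^4(T/T_0)^{1/3},\,4\zeta^6/K\}$, which gives the first inequality in (9). The second is an equality. The third follows from $\nu\ge4\epsilon$ and $d\le T/K$, and the fourth from $\epsilon T=\zeta^2\Psi$.

If $\rho:=T/T_0>1$, take
$$
L=1+\lfloor\log_{32}\rho\rfloor,\qquad\epsilon=\zeta^2K\sqrt{\frac{dL}{\kappa T}}=\frac{\zeta^2\kappa}K\sqrt{\frac L\rho},\qquad\nu=3\kappa .
$$
Since $16^{L-1}L\le32^{L-1}\le\rho$, we have $\sqrt{L/\rho}\le4^{1-L}$. This gives $2^L\epsilon\le\nu/2$. The first inequality in (9) is an equality, and the second follows from $T\epsilon^3/K=\zeta^6dL\sqrt{L/\rho}$. The third follows from $T/K\ge\rho d/\kappa\ge Ld/\kappa$, and the fourth from $\log(e\rho)\le5L$.

In both cases, set $h=\lfloor\zeta^3d/\nu\rfloor$ and $H=hL$. Then
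$$
h\ge\frac{\zeta^3d}{2\nu}\ge3\zeta^3d\ge100\log K\ge69,\tag{10}
$$
so the last condition in (6) holds. By (9), $H\le\zeta T/K\le N$.

Take $W=\max\{\lceil N/K\rceil,H\}$, so that $W\le N$ and $W\le N/K+H$. Let $\Phi=\mathcal M$, which has $2^H$ elements, and let every table be the identity. The training procedures are now fixed. Draw the messages independently and uniformly.

**Step 2: Change of measure.** Fix $j<K$. Let $\mathbb P_0$ be the law obtained by changing ad $j$'s CTR to $\nu$ on all probe contexts and to $1/2-\epsilon$ on all market contexts. Under $\mathbb P_0$, the segment $\phi_j$ is independent of the interaction. By Lemma 7 and the bound $400K^2\le K^{11}\le e^{0.11H}$,
$$
\mathbb P_0(F_j(\phi_j))\le2e^{-H/2}\le e^{-H/4}.
$$

Stop at the first of three times: the $W$th $\phi_j$-hit of ad $j$, the round in which its probe count exceeds $4\epsilon N$, and round $T$. The stopped history and $\phi_j$ determine whether $F_j(\phi_j)$ occurs.

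Only hits and probe displays of ad $j$ contribute to the divergence. By (8), (9) and (10), the hits contribute at most
$$
17\epsilon^2W\le\frac{51}{140}\cdot\frac{\zeta^4dL}\nu+17\zeta^4H\le2\zeta H .
$$
The probe displays contribute at most
$$
(4\epsilon N+1)\frac{2\cdot4^L\epsilon^2}\nu\le\frac{32}{140}\cdot\frac{\zeta^6dL}\nu+\frac\nu2\le\zeta H+1.\tag{11}
$$
By (7),
$$
\mathbb P(F_j(\phi_j))\le\frac{3\zeta H+2}{H/4}\le\frac1{25}+\frac8{69}<\frac14 .
$$

**Step 3: Conclusion.** By Lemma 6 and (9), the average regret is at least $\zeta^2\Psi/(1120\sqrt5)\ge\Psi/C$. Some choice of messages attains at least this average, and by Lemma 5 it satisfies both assumptions. □

### C.4. Proof of Theorem 3

For $T\le T_0$, Theorem 2 applies. For $T>T_0$, take
$$
L=1,\quad\epsilon=\zeta^2(dK/T)^{1/3}\le\zeta^2\kappa/K,\quad\nu=3\kappa,\quad h=\lfloor\zeta^3d/\nu\rfloor,\quad W=N .
$$
Conditions (6) and (10) hold, as does the second inequality in (9). Hence (11) holds with $H=h$. By (10), the policy makes at most $\exp(d/(C\kappa))\le2^{h/2}$ calls per ad.

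Choose $\Phi$ with $|\Phi|\ge400K^2e^{N/2}$. Draw all messages and table entries independently and uniformly. By Lemmas 5 and 6, it suffices to show that $\mathbb P(F_j(\phi_j))\le1/4$ for each $j<K$.

**Step 1: Separating the segment from the table.** Fix $j$, and draw a fresh uniform segment $\phi$. Let $\mathbb P_1$ be the law in which ad $j$'s market CTR uses $\phi$ in place of $\sigma_j(\theta_j)$, with everything else unchanged. Overwriting the table entry $\sigma_j(\theta_j)$ with $\phi$ recovers the original law $\mathbb P$, with $\phi_j=\phi$.

Under this coupling, the two interactions agree until a call to $\mathcal O_j$ decodes the message $\theta_j$. Let $E$ be the event that such a call is made while ad $j$ has had at most $4\epsilon N$ probe displays.

Suppose $F_j(\phi_j)$ occurs in the original interaction. If the two interactions separate before the $W$th hit, then $E$ occurs in the second one. Otherwise $F_j(\phi)$ occurs in the second one. Therefore
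$$
\mathbb P(F_j(\phi_j))\le\mathbb P_1(E)+\mathbb P_1(F_j(\phi)).
$$

**Step 2: The message is unlikely to be decoded.** Modify $\mathbb P_1$ by setting ad $j$'s probe CTR to $\nu$. Then $\theta_j$ is independent of the interaction, including all calls. Each call decodes one message, so $E$ has probability at most $2^{h/2}2^{-h}\le e^{-h/3}$ under the modified law. Stop when the probe count exceeds $4\epsilon N$, or at round $T$. By (7) and (11),
$$
\mathbb P_1(E)\le3\zeta+6/h\le1/8 .
$$

**Step 3: The segment is unlikely to be found directly.** Instead, modify $\mathbb P_1$ by setting ad $j$'s market CTR to $1/2-\epsilon$. Then $\phi$ is independent of the interaction. By Lemma 7, $F_j(\phi)$ has probability at most $2e^{-N/2}\le e^{-N/4}$ under the modified law. Stop at the $N$th $\phi$-hit, or at round $T$. By (8), the divergence is at most $17\epsilon^2N$. So (7) gives
$$
\mathbb P_1(F_j(\phi))\le68\epsilon^2+3/N\le1/8 .
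$$

Combining the three steps, $\mathbb P(F_j(\phi_j))\le1/4$. Lemma 6 then gives an instance with regret at least $\epsilon T/1120\ge(dK)^{1/3}T^{2/3}/C$. □
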